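# Reading Labels Late: Minimax Regret for Average-Reward MDPs with Aggregated Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that controls a system without resets may be told only the noisy total of its rewards over each block of $T$ steps. We determine the minimax regret of this problem up to logarithmic factors and a polynomial burn-in. With $S$ states, $A$ actions, $N$ steps, optimal bias span at most $H$, and $\sigma$-subGaussian label noise, the rate is

$$\sqrt{HSAN}+\sigma\sqrt{SAN\min\{1,S/T\}}.$$

The upper bound needs no condition on the regression design and no bound on the diameter. It keeps labels unread in a hierarchy of pools and opens a pool only when enough states would benefit. For communicating MDPs, a second algorithm attains the same rate in polynomial time without knowing the span or the diameter. It pays an additive $\tilde O(SAT)$, which we show is necessary even for noiseless labels.

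## 1 Introduction

A retailer may set promotions daily and see one sales figure per week. A clinician may adjust a treatment many times between two tests. In both cases states and actions are recorded at every step, rewards arrive only as totals, and the system is never restarted.

Gao, Meng and Blanchet (2026) model this as an average-reward MDP with block labels. For communicating MDPs of diameter $D$, their main theorem states the regret bound

$$\tilde O\Big(\big(D+\sigma\sqrt{\kappa T/\eta}+\Delta_{\max}\big)\sqrt{SAN}\Big).\tag{1}$$

The constants $\kappa\ge1$, $\Delta_{\max}\ge0$ and $\eta\le1$ come from three assumptions: regular block occupancies, bounded disagreement between reward models, and a diagonally dominant Gram matrix. The last assumption excludes the hardest credit-assignment problems, in which some state-action pairs almost always occur together.

Without these assumptions, the obstacle is adaptivity. A confidence ellipsoid valid for every adaptive design has radius of order $\sqrt{SA}$. A block played by one deterministic policy involves at most $\min\{S,T\}$ pairs, so radius $\sqrt{\min\{S,T\}}$ would suffice if the design were independent of the noise. Leaving labels unread creates that independence. However, a learner without resets can enter an unfamiliar region at any time, and it then needs new labels promptly.

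We make three contributions. First, we resolve this conflict and obtain the optimal rate for all MDPs of bounded bias span. Second, we attain that rate in polynomial time for communicating MDPs. Third, we prove matching lower bounds. Relative to (1), the three assumptions disappear, $D$ becomes $\sqrt H$, and the noise term shrinks by a factor of at least $\max\{\sqrt T,T/\sqrt S\}$.

## 2 Related Work

**Aggregated feedback.** Efroni et al. (2021) introduced trajectory feedback for episodic MDPs. Zhang et al. (2025) obtained the asymptotically optimal episodic rate through a tighter reward confidence region. Du et al. (2025) and Liu et al. (2026) study labels on segments of an episode. These results all use resets. In the average-reward setting, Mondal and Aggarwal (2023) obtain a leading term $DS\sqrt{AN}$, but their learner sees a separate aggregate for each state.

**Average-reward regret.** With individual rewards observed, Jaksch et al. (2010) proved the lower bound $\sqrt{DSAN}$. The rate $\sqrt{HSAN}$ is attained by Zhang and Ji (2019), Boone and Zhang (2024), and Zamir et al. (2026). We borrow optimistic planning from the first paper. From the others we borrow the use of a reference bias function and of total-variance bounds. Their analyses use confidence intervals for individual rewards, which block labels need not provide.

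**Linear bandits.** Withholding labels to obtain a fixed design goes back to Auer (2002), and Jin (2026) shows that adaptive action sets can rule out the fixed-design rate. Our second algorithm draws on the gap-relative Gaussian widths of Wagenmaker et al. (2021) and the perturbation ensembles of Cassel et al. (2024). Perturbing an estimate that is frozen during doubling stages also appears, for linear bandits, in arXiv:2612.40460.

**Other tools.** Our pools resemble the logarithmic method of Bentley and Saxe (1980). We reprove the forms we need of Hellinger subadditivity (Foster et al., 2021) and of subGaussian comparison in convex order (van Handel, 2025). The noiseless lower bound follows the spike-in-Gaussian-noise arguments of adaptive sensing (Price and Woodruff, 2013; Castro, 2014).

## 3 Problem Formulation

### 3.1 Block labels

The MDP has an unknown kernel $P$ and unknown mean rewards $r\in[0,1]^d$, where $d=SA$. Write $z=(s,a)$ and $z_t=(s_t,a_t)$. We assume that some scalar $g^*$ and function $h^*$ satisfy

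$$g^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\},\qquad \mathrm{sp}(h^*):=\max h^*-\min h^*\le H,$$

where $H\ge1$. Every weakly communicating MDP has such a solution. The regret is $\mathrm{Reg}(N)=\sum_{t\le N}(g^*-r(z_t))$.

The learner sees all states. If $x_m\in\mathbb R^d$ counts the pairs visited in the $m$-th block of $T$ steps, the label of that block is

$$y_m=\langle x_m,r\rangle+\epsilon_m .$$

Given the past, the law of $\epsilon_m$ depends only on the trajectory of block $m$, and it is centered and $\sigma$-subGaussian. The learner knows $S,A,T,\sigma,N$ and the confidence level $\delta$.

### 3.2 Estimators

Let $k=\min\{S,T\}$, $\bar\sigma=\max\{1,\sigma\}$ and $L=C\ln(2SAN/\delta)$. Throughout, $C$ denotes a sufficiently large absolute constant. A collection of blocks defines

$$V=\tfrac1dI+\bar\sigma^{-2}\sum_m x_mx_m^\top,\qquad \hat\theta=\bar\sigma^{-2}V^{-1}\sum_m x_my_m,$$

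$$\mathcal E(V)=\big\{u:\ |\langle u,x\rangle|\le5\sqrt{kL}\,\|x\|_{V^{-1}}\text{ for all $k$-sparse }x\big\}.$$

Let $N_z$ be the visit count of $z$ and $\hat p_z$ its empirical next-state law. For an unvisited pair, take $N_z=1$ and $\hat p_z$ uniform. We use the constraint

$$\big|\sqrt{p(s')}-\sqrt{\hat p_z(s')}\big|\le\sqrt{L/N_z}\quad\text{for all }s'\tag{2}$$

and the radius $b_z(f)=\sqrt{2L\,\mathrm{Var}_{\hat p_z}(f)/N_z}+3L\,\mathrm{sp}(f)/N_z$.

A time interval *doubles* once it contains $N_z$ visits to some pair $z$, or once the determinant of some Gram matrix has doubled. Both tests refer to the values at the start of the interval.

## 4 Method

### 4.1 Nested label pools

Algorithm 1 searches for $g^*$ with a subroutine $\mathrm{Test}(\gamma,n)$, which tries to earn $\gamma$ per step for $n$ steps. Set

$$J=\lfloor\log_2S\rfloor+1,\quad \iota=\frac1{2J},\quad \tau=\lceil HT\sqrt N\rceil,\quad \lambda=\frac1{HSd},\quad c=2T+\frac{\lambda\tau}T.$$

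Each call starts without data and maintains the following objects:

- a set $\mathcal H$ of hypotheses $(\tilde r,\tilde h,\pi)$, initially all triples with $\tilde r\in[0,1]^d$, $\tilde h\in[0,H]^S$ and $\pi$ a deterministic stationary policy;
- a set $\mathcal P$ of kernels, initially all kernels;
- a set $\mathcal K$ of possible reward errors, initially $[-1,1]^d$;
- pools of blocks indexed by $0,\dots,J$, with Gram matrices $V_j$;
- sets of states $\mathcal C_0,\dots,\mathcal C_{J-1}$, initially empty, and the set $\mathcal C_J$ of all states.

Put $\mathcal E_0=\{u:\|u\|_{V_0}\le3\sqrt{dL}\}$, $\mathcal E_j=\mathcal E(V_j)$ for $j\ge1$, and $\mathcal K_j=\mathcal K\cap2\mathcal E_j$. To *read* pool $j$ is to compute its estimate $\hat\theta$, discard hypotheses with $\tilde r-\hat\theta\notin\mathcal E_j$, and replace $\mathcal K$ by $\mathcal K_j$. A pool $j\ge1$ is emptied after it is read. Note that $\mathcal K_j$ can be computed without reading any label.

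The *width* of $x$ is $w_{\mathcal K}(x)=\max_{u\in\mathcal K}\langle u,x\rangle$. For a path whose first $t$ steps have count vector $X_t$, define

$$\Phi_{\mathcal K}=\min\{c,\max_t w_{\mathcal K}(X_t)\},\qquad U(s,\mathcal K)=1+\max_{\pi,p}\mathbb E_s^{\pi,p}\,\Phi_{\mathcal K}.$$

The expectation is over $\tau$-step paths from $s$. The maximum is over policies appearing in $\mathcal H$ and kernels in $\mathcal P$.

**Subroutine $\mathrm{Test}(\gamma,n)$.** Repeat the following *round* until $n$ steps have been played. Stop and *reject* if $\mathcal H$ or $\mathcal P$ becomes empty.

1. **Update.** Read pool $0$ and impose (2) on $\mathcal P$. Keep only hypotheses that satisfy, for all $s$ and $z=(s,\pi(s))$,
$$\gamma+\tilde h(s)\le\tilde r(z)+\hat p_z\tilde h+b_z(\tilde h).\tag{3}$$
2. **Mark and read.** For every $j\ge1$, add to $\mathcal C_{j-1}$ all states with $U(s,\mathcal K_j)\le(1-\iota)U(s,\mathcal K)$. If $|\mathcal C_{j-1}|\ge2^{j-1}$ for some $j$, say that $j$ *fires*: read pools $1,\dots,j$, empty $\mathcal C_0,\dots,\mathcal C_{j-1}$, and repeat this step. Then freeze all sets and the counts $N_z$ for the rest of the round.
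3. **Play legs.** The *rank* of $s$ is the least $j$ with $s\in\mathcal C_j\cap\dots\cap\mathcal C_J$. From a state $s$ of rank $j$, choose a hypothesis whose policy attains $U(s,\mathcal K_j)$ and follow that policy. This is a *leg* of rank $j$. Begin a new leg on reaching a state of higher rank. End the round when a leg lasts $\tau$ steps, or at an *alarm*, which means that the round doubles or time runs out.
4. **File blocks during play.** A completed block $x$ contained in one leg goes to pool $0$ if $w_{\mathcal K}(x)>\lambda$. Otherwise it goes to the pool indexed by the leg's rank. Other blocks are not filed.

**Algorithm 1.** Let $\rho=CL^CR_1$, with $R_1$ as in Theorem 1. Start with the interval $[0,1]$. Given an interval with midpoint $\gamma$ and length $\ell$, run $\mathrm{Test}(\gamma,\lceil8\rho/\ell\rceil)$, truncated at time $N$. After a rejection, move the upper endpoint to $\gamma$. Otherwise move the lower endpoint to $\gamma-\ell/4$. Repeat until time $N$.

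### 4.2 Polynomial-time planning in communicating MDPs

Let $\mathcal P=\prod_z\mathcal P_z$ be a product of polytopes of next-state laws. Let $\Omega(\mathcal P)$ contain the state-action distributions that are stationary for some kernel in $\mathcal P$, and put $G(u)=\max_{\mu\in\Omega(\mathcal P)}\langle\mu,u\rangle$. An *optimistic bias* for $u$ is a solution of

$$G(u)+h(s)=\max_a\max_{p\in\mathcal P_{s,a}}\{u(s,a)+ph\}.\tag{4}$$

**Algorithm 2.** Start with $\hat r=0$ and with all kernels in $\mathcal P$. Successive phases contain $1,2,4,\dots$ blocks. Counts, $\hat p$, $V$ and $\hat\theta$ use the current phase only. Write $\nu(z)=N_z^{-1/2}$. Each phase has three parts.

1. Compute an optimistic bias $\hat h$ for $\hat r$.
2. Play epochs. At the start of epoch $e$, add (2) and $|(p-\hat p_z)\hat h|\le b_z(\hat h)$ to the constraints of each $\mathcal P_z$. Draw $\lceil2L\rceil$ vectors from $\mathcal N(0,\alpha^2V^{-1})$, where $\alpha=224\sqrt L$. Among these, their negatives, and $\nu$, choose $\xi_e$ to maximize $g_e=G(\hat r+\xi_e)$. Compute an optimistic bias $h_e$ for $\hat r+\xi_e$. Follow a deterministic policy that is greedy in (4) until the end of the block in which the epoch doubles, or until the phase ends.
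3. Read the phase's labels. Set
$$\bar g=\min_eg_e,\quad \omega(\mu)=\frac{\bar g-\langle\mu,\hat r\rangle}8,\quad \gamma=\min\Big\{1,\max_{\mu\in\Omega(\mathcal P)}\Big[\langle\mu,\hat\theta\rangle+\frac{\omega(\mu)}2\Big]\Big\}.$$
Minimize $y$ over $u\in[0,1]^d$ and $h\in[0,y]^S$ subject to
$$\begin{aligned}|\langle\mu,u-\hat\theta\rangle|&\le\omega(\mu)/2&&\text{for all }\mu\in\Omega(\mathcal P),\\ u(z)+\hat p_zh-h(s)&\le\gamma+y\sqrt{SL}\,\nu(z)&&\text{for all }z=(s,a).\end{aligned}\tag{5}$$
The minimizing $u$ is the next $\hat r$.

If a program has no solution, the algorithm plays arbitrarily from then on.

## 5 Theory: Minimax Regret under Aggregated Rewards

Define

$$R^\star=\sqrt{HSAN}+\sigma\sqrt{SAN\min\{1,S/T\}}.$$

The notation $\tilde O$ hides only absolute constants and powers of $L$.

**Theorem 1 (Diameter-free regret).** *In the model of Section 3.1 with $H$ known, Algorithm 1 satisfies $\mathrm{Reg}(N)\le\tilde O(R_1)$ with probability at least $1-\delta$, where*

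$$R_1=R^\star+HS^2AT+\bar\sigma^2HS^4A^3 .$$

**Theorem 2 (Polynomial time).** *Suppose the MDP is communicating with diameter at most $D$, where $D\ge1$, and let $H=\max\{1,\mathrm{sp}(h^*)\}$. Algorithm 2 uses neither $D$ nor $H$, and solves $\tilde O(SA)$ linear programs of size polynomial in $S,A,L$. With probability at least $1-\delta$, it satisfies $\mathrm{Reg}(N)\le\tilde O(R_2)$, where*

$$R_2=R^\star+SAT+DHS^{3/2}A+DS^4A^2 .$$

**Theorem 3 (Lower bound).** *Let $S,A\ge10$, let $H$ be an integer with $20\log_2S\le H\le D$, and let $N\ge HSA$. For every $T$, $\sigma$ and algorithm, some MDP with bias span at most $H$ and diameter at most $D$ has*

$$\mathbb E\,\mathrm{Reg}(N)\ge\frac1C\left[\sqrt{HSAN}+\min\Big\{\sigma\sqrt{\tfrac{SAkN}T},\,N,\,\frac{ND}{k\log S}\Big\}+\min\Big\{\frac{SAT}{\log(SA)},\,N\Big\}\right].$$

*Proofs.* See Appendices A.2, A.3 and A.4. □

Taking $\delta=1/N$ and comparing terms gives the following.

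**Corollary 4.** *Let $S,A,H,D$ be as in Theorem 3.*

*(a) Over all MDPs of bias span at most $H$, the minimax expected regret is $\tilde\Theta(R^\star)$ once $N\ge HS^3AT^2+\bar\sigma^4HS^7A^5$.*

*(b) If the diameter is also at most $D$ and $N\ge D^3S^7A^3+\sigma^2S^3A$, it is $\tilde\Theta(\min\{N,R^\star+SAT\})$ for every $T$. This rate is attained in polynomial time.*

The bound (1) has no additive term in $T$, so it cannot hold as written at every horizon. For $\sigma=0$ and $N\le T$, no label arrives in time to be used and the worst-case regret is linear. Our proofs do not rely on (1).

## 6 Discussion

Aggregation leaves the leading rate $\sqrt{HSAN}$ unchanged exactly when $\sigma^2\min\{1,S/T\}$ is at most of order $H$. At a fixed noise level per label, blocks longer than $S$ even lower the noise term, because each label carries more signal.

Several limitations remain. Algorithm 1 is not computationally efficient and needs a bound on the span. Algorithm 2 retains the diameter in its lower-order terms. We do not claim that the burn-in thresholds are optimal. The analysis covers additive labels only, not terminal outcomes.

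## 7 Conclusion

Optimal learning from block totals requires no regularity of the regression design. It is enough to control when labels are read and to explore so that reading is rarely needed. Whether one polynomial-time algorithm can attain the optimal rate with no dependence on the diameter remains open.

## A Theoretical Appendix

### A.1 Definitions and tools

Write $a\lesssim b$ for $a\le CL^Cb$. For the upper bounds we may assume $T,H\le N$, since otherwise they are trivial. Note that $\bar\sigma\sqrt{dkN/T}\le R^\star$. Define

$$\partial f(z)=P_zf-f(s),\qquad Z_t(f)=f(s_{t+1})-P_{z_t}f,\qquad Q(f)=\sum_t\mathrm{Var}_{P_{z_t}}(f).$$

The range of the last sum is specified where it is used. On any time interval,

$$\Big|\sum_t\partial f(z_t)+\sum_tZ_t(f)\Big|\le\mathrm{sp}(f).\tag{6}$$

Each probabilistic estimate below fails with probability $O(Le^{-L})$ and is invoked polynomially many times in $S,A,N,L$. They therefore hold together with probability $1-\delta$, and we work on that event. A function whose definition or span bound needs an earlier estimate is set to zero if that estimate has failed.

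Let $M_t\le B$ be martingale differences and $0<\vartheta\le1/B$. The inequality $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality give, for all end times at once,

$$\sum_tM_t\le\vartheta\sum_t\mathbb E_tM_t^2+L/\vartheta.\tag{7}$$

Using dyadic $\vartheta$ gives $|\sum_tZ_t(f)|\lesssim\sqrt{Q(f)}+B$ for predictable $f$ of span at most $B$.

**Lemma 5 (Transitions).** *The law $P_z$ satisfies (2). For a function $f$ fixed before the data are collected, $|(\hat p_z-P_z)f|\le b_z(f)$. For every $f$ and every $p$ satisfying (2),*

$$|(p-P_z)f|\lesssim\sqrt{\frac{S\,\mathrm{Var}_{P_z}(f)}{N_z}}+\frac{S\,\mathrm{sp}(f)}{N_z},\qquad b_z(f)\lesssim\sqrt{\frac{\mathrm{Var}_{P_z}(f)}{N_z}}+\frac{S\,\mathrm{sp}(f)}{N_z}.$$

*Also, $|(\hat p_z-P_z)f|\le\mathrm{sp}(f)\sqrt{SL/N_z}$ for every $f$.*

*Proof.* The first claim is Chernoff's bound with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. The second is the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1), which fails with probability at most $3e^{-L}$ at each sample size.

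Coordinatewise, (2) gives $|p-P_z|\le4\sqrt{P_zL/N_z}+4L/N_z$ and $\hat p_z\le2P_z+2L/N_z$. Center $f$ at $P_zf$. The first inequality and Cauchy–Schwarz bound $|(p-P_z)f|$, and the second bounds $\mathrm{Var}_{\hat p_z}(f)$. The last claim holds because total variation is at most $\|\sqrt{\hat p_z}-\sqrt{P_z}\|_2$. □

**Lemma 6 (Counting).** *Cut time into intervals, and freeze $N_z$ and $V$ at the start of each.*

*(a) At most $\tilde O(d)$ intervals double through a visit count. Over the steps up to doubling, $\sum_t1/N_{z_t}\lesssim d$.*

*(b) Suppose the blocks of a Gram matrix use $d'$ coordinates in total. Then at most $2d'L$ intervals double its determinant. Over the blocks before doubling, $\sum_m\|x_m\|_{V^{-1}}^2\le2\bar\sigma^2d'L$.*

*Proof.* Each count doubles $O(\log N)$ times. If the $i$-th visit to $z$ occurs no later than doubling, then $i\le2N_z$. This proves (a).

For (b), $\ln\det(dV)$ starts at $0$ and never exceeds $d'L$. Suppose some blocks multiply the determinant by $\varrho\le2$. Since $\det(I+M)\ge1+\mathrm{tr}M$ for $M\succeq0$, they satisfy $\bar\sigma^{-2}\sum\|x_m\|^2_{V^{-1}}\le\varrho-1\le2\ln\varrho$. Sum over intervals. □

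The next lemma bounds the total variance using only sums of Bellman errors over segments.

**Lemma 7 (Drift).** *At a given time, fix $f$ and $\Lambda\ge\mathrm{sp}(f)$. Cut the subsequent steps into segments at stopping times. With probability $1-2e^{-L}$, the following holds for every initial run of segments. Suppose the partial sums of $Z_t(f)$ within each segment are at most $\Lambda$ in absolute value, and*

$$\sum_{t\in\text{segment }i}\partial f(z_t)\le\psi_i-\phi_i,\qquad\psi_i,\phi_i\ge0.$$

*Then $Q(f)/\Lambda+\sum_i\phi_i\le C(\sum_i\psi_i+\Lambda L)$. For one-step segments, the partial-sum condition is automatic.*

*Proof.* Rescale so that $2\Lambda=1$, and write $Z_t=Z_t(f)$. If the segment containing $t$ starts at $t'$, let $W_t=f(s_{t'})-\min f+\sum_{t'\le i<t}Z_i$. Under the hypotheses, $|W_t|\le1$ and

$$W_{t+1}\le W_t+Z_t+\psi_t-\phi_t,$$

where each segment's $\psi$ and $\phi$ are placed at its last step.

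Let $A_t$ be $2-W_t$ clipped to $[1,3]$, and let $M_t=Z_t^2-2A_tZ_t$. Then $\mathbb E_tM_t=\mathbb E_tZ_t^2$ and $|M_t|\le7|Z_t|$. Applying (7) with $\vartheta=1/98$ gives $Q(f)\le2\sum M_t+196L$.

Since $0\le A_t-Z_t\le A_{t+1}+\psi_t$, we have $M_t=(A_t-Z_t)^2-A_t^2\le A_{t+1}^2-A_t^2+7\psi_t$. Hence $Q(f)\le14\sum\psi_t+CL$. Finally, (7) with $\vartheta=1$ gives

$$\sum\phi_t\le\sum\psi_t+2+\sum Z_t\le\sum\psi_t+2+Q(f)+L.\qquad\square$$

**Lemma 8 (Sparse directions).** *Fix $V$ and $k'\le d$. Suppose $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\|v\|_{V^{-1}}^2/2}$ for all $v$. With probability $1-e^{-L}$, every $k'$-sparse $x$ satisfies $|\langle\zeta,x\rangle|\le4\sqrt{k'L}\,\|x\|_{V^{-1}}$.*

*Proof.* For a fixed support, the largest ratio $|\langle\zeta,x\rangle|/\|x\|_{V^{-1}}$ equals $\|\Pi V^{1/2}\zeta\|$ for an orthogonal projection $\Pi$ of rank $k'$. Integrating the hypothesis against a Gaussian gives $\mathbb E\exp(\|\Pi V^{1/2}\zeta\|^2/4)\le2^{k'/2}$. Apply Markov's inequality and a union bound over at most $d^{k'}$ supports. □

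**Unread labels.** By the noise model, we may draw $\epsilon_m$ when $y_m$ is first read without changing the law of the process. A collection of previously unread blocks therefore has a fixed design and independent noises. Its ridge error is

$$\hat\theta-r=\zeta-\tfrac1dV^{-1}r,\qquad\zeta=\bar\sigma^{-2}V^{-1}\sum_mx_m\epsilon_m,\qquad\|\tfrac1dV^{-1}r\|_V\le1.\tag{8}$$

Lemma 8 applies to $\zeta$, so $\hat\theta-r\in\mathcal E(V)$.

### A.2 Proof of Theorem 1

Steps 1–5 concern one call $\mathrm{Test}(\gamma,n)$ with $n|g^*-\gamma|\le5\rho$.

**Step 1: Confidence sets.** By (8), every reading of a pool $j\ge1$ has $r-\hat\theta\in\mathcal E_j$. For pool $0$, Theorem 2 of Abbasi-Yadkori et al. (2011) gives, for any predictable design and at all times,

$$\|\hat\theta-r\|_{V_0}\le1+\sqrt{2L+\ln\det(dV_0)}\le3\sqrt{dL}.$$

Thus every surviving hypothesis has $\tilde r-r\in\mathcal K$.

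By Lemma 5, $P\in\mathcal P$. If $\gamma\le g^*$, the hypothesis formed by $r$, $h^*-\min h^*$ and a greedy policy passes (3). So the call rejects only if $\gamma>g^*$.

**Step 2: The pools have small total dimension.** A *lifetime* of pool $j\ge1$ is a maximal period without a reading of that pool. The value $U(s,\mathcal K)$ lies in $[1,1+c]$ and never increases, because $\mathcal H$, $\mathcal P$ and $\mathcal K$ only shrink.

Suppose $j$ fires. Each of the at least $2^{j-1}$ states in $\mathcal C_{j-1}$ was marked during the current lifetime of pool $j$. Since that marking, $V_j$ has only grown. After the reading, the state's value is therefore at most $1-\iota$ times its value at the start of the lifetime. Hence $j$ fires at most $S\ln(1+c)/(\iota2^{j-1})$ times. In particular, the marking loop terminates.

Pool $j$ is read only when some $i\ge j$ fires, so it has $\tilde O(S/2^j)$ lifetimes. During one lifetime, $\mathcal C_j$ only grows, and it has fewer than $2^j$ states whenever a leg is played. A leg of rank $j$ acts only at states in $\mathcal C_j$. The blocks of one lifetime thus use at most $2^jA$ coordinates.

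Summed over all pools and lifetimes, including pool $0$, the dimension is $\tilde O(d)$. By Lemma 6 there are $\tilde O(d)$ alarms. Each round has at most $J$ legs, so the total number $K$ of legs satisfies $K\lesssim N/\tau+d$. Consequently,

$$KHT+cSd\lesssim R_1.\tag{9}$$

**Step 3: Widths relative to the unread pools.** Every block has width at most $T$. A block filed in pool $0$ also satisfies

$$w_{\mathcal K}(x)\le w_{\mathcal K}(x)^2/\lambda\le36dL\|x\|^2_{V_0^{-1}}/\lambda.$$

Lemma 6 then gives

$$\sum_{x\text{ in pool }0}w_{\mathcal K}(x)\lesssim dT+\bar\sigma^2d^2/\lambda\lesssim R_1.\tag{10}$$

A block filed in pool $j\ge1$ is $k$-sparse, so $w_{\mathcal K_j}(x)\le10\sqrt{kL}\|x\|_{V_j^{-1}}$. By Step 2, Lemma 6 and Cauchy–Schwarz, these widths sum to $\tilde O(\bar\sigma\sqrt{dkN/T}+dT)$.

For a leg $i$ of rank $j$, define

$$F_i=1+\Phi_{\mathcal K_j}(\text{leg }i)+c\,\mathbf 1\{\text{leg $i$ ends in an alarm}\}+cS\sum_{t\in\text{leg }i}1/N_{z_t}.$$

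Every prefix of a leg consists of filed blocks and at most two partial blocks. Width is subadditive, so the preceding bounds and (9) give

$$\sum_iF_i\lesssim R_1.\tag{11}$$

This holds on every trajectory, since Steps 2 and 3 used no probabilistic event.

**Step 4: Widths relative to the labels already read.** We first need a change of measure. Let $\mathbb P$ and $\mathbb Q$ be the laws of one leg under $P$ and $p$, and let $\chi_t=\|\sqrt{P_{z_t}}-\sqrt{p_{z_t}}\|_2^2$. We claim that

$$\|\sqrt{\mathbb P}-\sqrt{\mathbb Q}\|_2^2\le5\,\mathbb E_{\mathbb P}\sum_t\chi_t.\tag{12}$$

Let $\varphi(x)$ equal $x$ on $[0,1]$, $x-(x-1)^2/2$ on $[1,2]$, and $3/2$ beyond $2$. Then $\varphi(x)\le x$ and $0\le x\varphi'(x)\le1$. For $x,\varrho\ge0$,

$$\varphi(x\varrho)\ge\varphi(x)+x\varphi'(x)(\varrho-1)-2(\varrho-1)^2.$$

For $x\le2$ this follows from $\varphi''\ge-1$. For $x>2$ it follows from the case $x=2$ by monotonicity.

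Take $x$ to be the square root of the likelihood ratio so far, and $\varrho$ its next factor. Under $\mathbb P$, we have $\mathbb E_t(\varrho-1)=-\chi_t/2$ and $\mathbb E_t(\varrho-1)^2\le\chi_t$. Summing over steps gives $\sum\sqrt{\mathbb P\mathbb Q}\ge1-\frac52\mathbb E_{\mathbb P}\sum_t\chi_t$, which is (12).

Now fix a round that begins with $P\in\mathcal P$. Suppose leg $i$ starts at $s$, has rank $j$, and uses the maximizer $(\pi,p)$. Write $U_i=U(s,\mathcal K)$, and set $U_{i+1}=0$ if the round ends with leg $i$. Since $\mathcal C_0$ is empty, $j\ge1$ and $s\notin\mathcal C_{j-1}$. Therefore

$$(1-\iota)U_i\le1+\mathbb E_s^{\pi,p}\Phi_{\mathcal K_j}.$$

Split the $\tau$-step path where the leg would stop. After an alarm, the remainder contributes at most $c$. After a stop at a higher-ranked state $v$, it contributes at most $U(v,\mathcal K)-1$ in expectation. This uses subadditivity, the inclusion $\mathcal K_j\subseteq\mathcal K$, and the Markov property. So the last expectation is at most $\mathbb E_{\mathbb Q}\Psi$, where

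$$\Psi=\Phi_{\mathcal K_j}(\text{leg }i)+c\,\mathbf 1\{\text{alarm}\}+(U_{i+1}-1)_+\le2c.$$

Pointwise, $\mathbb Q\le(1+\iota)\mathbb P+(1+1/\iota)(\sqrt{\mathbb Q}-\sqrt{\mathbb P})^2$. Also $\chi_t\le4SL/N_{z_t}$ by (2). With (12), conditionally on the start of the leg,

$$U_i\le\frac{1+\iota}{1-\iota}\,\mathbb E\,U_{i+1}+\tilde O(\mathbb E\,F_i).$$

A round has at most $J$ legs, and $(\frac{1+\iota}{1-\iota})^J\le e^{3/2}$. Moreover, $\mathbb E\,\Phi_{\mathcal K}(\text{leg }i)\le U_i$ because $(\pi,P)$ is a candidate in the definition of $U$. Within the round we obtain

$$\mathbb E\sum_i\Phi_{\mathcal K}(\text{leg }i)\lesssim\mathbb E\sum_iF_i.$$

Consider the sum of $\Phi_{\mathcal K}(\text{leg})$ over all rounds that begin with $P\in\mathcal P$. By (11), its conditional expected remainder at the start of any round is at most some fixed $B\lesssim R_1$. We may take $B\ge Jc$, so that one round contributes at most $B$. By Markov's inequality, the remainder exceeds $2B$ with probability at most $1/2$. Restarting this argument $\lceil2L\rceil$ times bounds the whole sum by $3B\lceil2L\rceil$ with probability $1-e^{-L}$.

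By the choice of $c$, a leg's count vector has width at most $c$ plus the widths of its pool-$0$ blocks. Its width is therefore at most $\Phi_{\mathcal K}(\text{leg})$ plus those widths. Let $(\tilde r,\tilde h)$ denote the hypothesis in use at each step. Step 1 and (10) give

$$\sum_t(\tilde r-r)(z_t)\lesssim R_1.\tag{13}$$

**Step 5: Transition errors.** In this step, sums and $Q$ run over the whole call. Let $\beta_t=|(\hat p_{z_t}-P_{z_t})\tilde h|+b_{z_t}(\tilde h)$, $Y=\sum_t\beta_t$ and $f=h^*-\tilde h$. By (3),

$$\gamma-\tilde r(z_t)\le\partial\tilde h(z_t)+\beta_t,\qquad\partial f(z_t)\le g^*-\gamma+(\tilde r-r)(z_t)+\beta_t.\tag{14}$$

Since $\partial h^*\le1$, Lemma 7 gives $Q(h^*)\lesssim HN$.

Apply Lemma 7 to $f$ on each leg, cutting at block boundaries. Azuma's inequality permits $\Lambda=CH\sqrt{TL}$. The reward error of a segment is at most $T$ for a partial block and at most $\lambda$ for a block in a pool $j\ge1$. Pool $0$ is covered by (10). Using (9) and $n|g^*-\gamma|\le5\rho$,

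$$Q(f)\lesssim\Lambda\,(\rho+R_1+Y+\lambda N/T).$$

Here $Sd\Lambda\lesssim R_1$ and $Sd\Lambda\lambda N/T\lesssim N\le R_1^2$. Writing $\tilde h=h^*-f$, Lemmas 5 and 6 with Cauchy–Schwarz give

$$Y\lesssim\sqrt{dQ(h^*)}+\sqrt{SdQ(f)}+SdH\lesssim R_1+\sqrt{R_1(\rho+Y)}.$$

Hence both $Y$ and $\sqrt{Q(\tilde h)}$ are $\tilde O(R_1+\sqrt{R_1\rho})$.

Sum the first inequality of (14), and use (6), (7), (9) and (13). This bounds $\sum_t(\gamma-r(z_t))$ by $\tilde O(R_1+\sqrt{R_1\rho})$, with hidden factors that do not depend on $\rho$. Likewise, $r-g^*\le-\partial h^*$ gives $\sum_t(r(z_t)-g^*)\lesssim\sqrt{HN}$. With $\rho=CL^CR_1$ we conclude that

$$\sum_t(\gamma-r(z_t))\le\rho,\qquad\sum_t(r(z_t)-g^*)\le\rho.\tag{15}$$

**Step 6: Conclude.** Suppose the current interval contains $g^*$, as the first one does. Then $n|g^*-\gamma|\le n\ell/2\le5\rho$. By (15), the call has regret at most $6\rho$.

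A rejection is correct by Step 1. If an untruncated call does not reject, (15) gives $g^*\ge\gamma-2\rho/n\ge\gamma-\ell/4$. In both cases the next interval contains $g^*$ and has length at most $3\ell/4$. Once $\ell\le1/N$, a call that does not reject lasts until time $N$.

It remains to bound the number of calls. If calls keep rejecting after $\ell\le1/N$, their targets decrease by less than $1/N$ in total, but the number of such calls need not be logarithmic. We therefore run Algorithm 1 with the following final rule: as soon as $\ell\le1/N$, it makes one last call, for all remaining steps, with $\gamma$ equal to the lower endpoint. This call has $\gamma\le g^*$, so it does not reject. It also has $n|g^*-\gamma|\le1$, so (15) applies. There are thus $O(\log N)$ calls, each of regret at most $6\rho$. □

### A.3 Proof of Theorem 2

By Lemma 5, $P\in\mathcal P$ at all times. The set $\mathcal P$ only shrinks, including across phases.

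**Step 1: Planning.** The set $\Omega(\mathcal P)$ is described by linear constraints in the variables $\mu(z)p_z(s')$. By linear programming duality, $G(u)$ is the least $g$ for which some $h$ satisfies

$$u(z)+ph-h(s)\le g\quad\text{for all }z\text{ and }p\in\mathcal P_z.$$

At $g=G(u)$, any such $h$ has $\partial h\le\mathrm{sp}(u)$. Following a fastest route between two states then gives $\mathrm{sp}(h)\le D\,\mathrm{sp}(u)$. In particular, $H\le D$.

Fix $h(s_0)=0$ at a state charged by an optimal $\mu$, and minimize $\sum_sh(s)$. Equation (4) holds at $s_0$ by complementary slackness. It holds at every other state, since otherwise $h$ could be lowered there. Dualizing the inner maximizations makes this program and (5) polynomial in size. By Lemma 6, there are $\tilde O(d)$ epochs.

**Step 2: The ensemble certifies the ridge estimate.** For epoch $e$, with Gram matrix $V_e$ and kernel set $\mathcal P_e$, let

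$$\mathcal B_e=\{u:\langle\mu,\hat r\rangle+\alpha|\langle\mu,u\rangle|\le g_e\text{ for all }\mu\in\Omega(\mathcal P_e)\}.$$

The largest of $\lceil2L\rceil$ independent draws falls below the least median with probability at most $e^{-L}$. Hence $\mathcal B_e$ has $\mathcal N(0,V_e^{-1})$-measure at least $1/2$. It is closed, convex and symmetric, so its gauge is a seminorm.

Take $e$ with $g_e=\bar g$, and denote that gauge by $\|\cdot\|_{\mathcal B}$. Let $F(x)=\|V_e^{-1/2}x\|_{\mathcal B}$ have Lipschitz constant $l$. Then $F(x)\ge l|\langle v,x\rangle|$ for some unit vector $v$. For a standard Gaussian vector $\mathsf g$ we have $\Pr(F(\mathsf g)\le1)\ge1/2$, which forces $l\le2$. Gaussian concentration gives $\Pr(F(\mathsf g)>1+t)\le e^{-t^2/8}$.

To transfer this to the label noise, let $\epsilon$ be centered and $1$-subGaussian, and let $t\ge0$. The inequality $x_+\le e^{ax-1}/a$ with $a=t+1$ gives the first bound in

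$$\mathbb E(\epsilon-t)_+\le e^{-(1+t^2)/2}\le\sqrt{2/\pi}\,e^{-t^2/16}\le\mathbb E(4\mathsf g_1-t)_+.$$

The last bound uses $(x+t/4)^2/2\le x^2+t^2/16$ in the Gaussian integral. The same inequalities hold for $-\epsilon$. Thus $\epsilon$ is dominated by $4\mathsf g_1$ in convex order.

The phase's labels are unread, so we may replace the independent noises in (8) by such Gaussians one at a time. The resulting covariance is at most $16V^{-1}\preceq16V_e^{-1}$. With $t=\sqrt{8L}$,

$$\Pr(\|\zeta\|_{\mathcal B}>5+4t)\le\mathbb E(\|\zeta\|_{\mathcal B}-4-4t)_+\le4\,\mathbb E(F(\mathsf g)-1-t)_+\le2e^{-L}.$$

The bias term in (8) has gauge at most $2$. Hence $\|\hat\theta-r\|_{\mathcal B}\le14\sqrt L=\alpha/16$. At the end of the phase this gives

$$|\langle\mu,\hat\theta-r\rangle|\le\omega(\mu)/2\quad\text{for all }\mu\in\Omega(\mathcal P).\tag{16}$$

In particular, $\gamma\ge g^*$. By (16) and Lemma 5, the point $(r,h^*-\min h^*,\mathrm{sp}(h^*))$ is feasible in (5).

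In the next phase, write $h'$, $\gamma'$ and $\nu'$ for the final $h$, $\gamma$ and $\nu$ of this one. Minimality and Lemma 5 give

$$\mathrm{sp}(h')\le H,\qquad\hat r+\partial h'\le\gamma'+2H\sqrt{SL}\,\nu'.\tag{17}$$

For the first phase, take $h'=0$, $\gamma'=1$ and $\nu'\equiv1$.

**Step 3: An accuracy invariant.** Let $\Delta(\mu)=g^*-\langle\mu,r\rangle$. Call a phase *$\varepsilon$-accurate* if, at its start, $\gamma'\le g^*+7\varepsilon$ and

$$\max\big\{|\langle\mu,\hat r-r\rangle|,\ \tfrac18\langle\mu,\nu'\rangle\big\}\le\tfrac17\Delta(\mu)+\varepsilon\quad\text{for all }\mu\in\Omega(\mathcal P).\tag{18}$$

This is automatic when $\varepsilon\ge2$.

Let $g_0$ and $h_0$ be the optimal gain and bias for $\hat r$ under the true kernel. Define the nonnegative gaps $\Delta_0=g_0-\hat r-\partial h_0$ and $\Delta^*=g^*-r-\partial h^*$. Condition (18) forces $\Delta(\mu)\ge-7\varepsilon$, and true stationary laws have $\Delta(\mu)\ge0$. Therefore

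$$|g_0-g^*|\le\varepsilon,\qquad\max\{G(\hat r),\gamma'\}\le g_0+8\varepsilon.\tag{19}$$

**Step 4: One phase.** Fix an $\varepsilon$-accurate phase of nominal length $n\le2N$. Call a step *regular* unless it lies in the last block of its epoch. Only $\tilde O(dT)$ steps are irregular. From now on, sums and $Q$ run over regular steps, and $e$ is the current epoch.

Let $p_t$ be the maximizing law in (4), so that $\beta_t=(p_t-P_{z_t})h_e\ge0$. Define

$$X=\sum_t(g_e-g_0+\Delta_0(z_t)),\qquad Y=\sum_t\beta_t,\qquad\Xi=\sum_m|\langle\xi_e,x_m\rangle|.$$

Note that $g_e\ge g_0$. Each block is $k$-sparse, so Lemmas 6 and 8 give $\Xi\lesssim\bar\sigma\sqrt{dkN/T}+\sqrt{dN}\lesssim R_2$. Lemma 8 with $k'=1$ gives $\mathrm{sp}(\hat r+\xi_e)\le B:=CL\sqrt d$.

*Variance of the perturbed bias.* Both $h_e$ and $h_0$ have span at most $BD$ and drift $\partial h\le B$. Apply Lemma 7 with one-step segments inside one block, and then (7). The partial sums of $Z_t(h_0-h_e)$ within any block are then at most some fixed $\Lambda\ge2BD$ with $\Lambda\lesssim\sqrt d\,(D+\sqrt{DT})$. By the AM–GM inequality,

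$$Sd\Lambda\lesssim dT+DS^2d^2\le R_2.$$

Subtracting the two Bellman equations gives

$$\partial(h_0-h_e)(z_t)=\xi_e(z_t)+\beta_t-(g_e-g_0+\Delta_0(z_t)).$$

Apply Lemma 7 on each epoch with blocks as segments. With $\Gamma=\Xi+Y+d\Lambda$,

$$X+Q(h_e-h_0)/\Lambda\lesssim\Gamma.\tag{20}$$

*Variance of the reference bias.* Suppose $f$ is known at the start of the phase, has span $O(D)$, and satisfies $\hat r+\partial f+\phi\le g_0+\psi$ with $\phi,\psi\ge0$. Then $\partial(f-h_0)\le\psi+\Delta_0-\phi$. Lemma 7 and (20) give

$$Q(f-h_0)/D+\sum_t\phi(z_t)\lesssim\Gamma+\sum_t\psi(z_t).\tag{21}$$

We use this three times.

First, take $f=\hat h$ and $\psi=8\varepsilon$, as allowed by (19). This gives $Q(\hat h-h_0)\lesssim D(\Gamma+n\varepsilon)$.

Second, by (18) the reward $\hat r+\nu'/8-\frac57r$ has true optimal gain at most $\frac27g^*+2\varepsilon$. Let $f$ be its true bias plus $\frac57h^*$. Then (21) applies with $\phi=\nu'/8+\frac57\Delta^*$ and $\psi=3\varepsilon$, so

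$$\sum_t\big(\nu'(z_t)+\Delta^*(z_t)\big)\lesssim\Gamma+n\varepsilon.\tag{22}$$

Third, take $f=h'$. By (17), (19) and (22), $Q(h'-h_0)\lesssim DH\sqrt S(\Gamma+n\varepsilon)$. Also $\partial h'\le1+2H\sqrt{SL}\,\nu'$, so Lemma 7 gives $Q(h')\lesssim Hn+H^2\sqrt S(\Gamma+n\varepsilon)$.

Together these bounds give

$$Q(\hat h)\lesssim Hn+DH\sqrt S(\Gamma+n\varepsilon),\qquad Q(h_e-\hat h)\lesssim\Lambda(\Gamma+n\varepsilon).$$

*Solving for $\Gamma$.* Both $p_t$ and $P_{z_t}$ obey the constraint along $\hat h$, so $|(p_t-P_{z_t})\hat h|\le2b_{z_t}(\hat h)$. Lemmas 5 and 6 yield

$$Y\lesssim\sqrt{dQ(\hat h)}+\sqrt{SdQ(h_e-\hat h)}+Sd\Lambda\lesssim R_2+\sqrt{R_2(\Gamma+n\varepsilon)}.$$

Hence $\Gamma\lesssim R_2+\sqrt{R_2n\varepsilon}$. By (20) and AM–GM, there is $\rho_2=\tilde O(R_2)$, the same for every phase, such that

$$X\le\rho_2+n\varepsilon/2.\tag{23}$$

Enlarge $\rho_2$ so that it is at least four times the number of irregular steps in any phase, and at least $T$.

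**Step 5: Induction over phases.** We claim that a phase of nominal length $n$ is $(2\rho_2/n)$-accurate. This is automatic if $n\le\rho_2$.

Suppose the claim holds for a completed phase of length $n>\rho_2/2$, and put $\varepsilon=2\rho_2/n$. At least half of its steps are regular. By (23), $\bar g-g_0\le2X/n\le2\varepsilon$. For $\mu$ in the final set $\Omega(\mathcal P)$, (16), (18) and (19) give

$$0\le\omega(\mu)\le\tfrac18\big(\tfrac87\Delta(\mu)+4\varepsilon\big)=\tfrac17\Delta(\mu)+\varepsilon/2.$$

By (5) and (16), the new estimate has error at most $\omega(\mu)$ in direction $\mu$. Also $\langle\mu,\nu\rangle\le8\omega(\mu)$, because $\nu$ was a candidate in every epoch and only decreases. This proves (18) with $\varepsilon/2$.

The display also gives $\Delta(\mu)\ge-7\varepsilon/2$. Hence $\gamma\le\max_\mu[\langle\mu,r\rangle+\omega(\mu)]\le g^*+7\varepsilon/2$. The next phase is therefore $(\varepsilon/2)$-accurate, as claimed.

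**Step 6: Conclude.** We have $g^*-r=\Delta^*+\partial h^*$. By (22) and Step 5, the first term sums to $\tilde O(R_2)$ over the regular steps of a phase. Apply (6), (7) and Lemma 7 on each epoch. The second term then sums to $\tilde O(dH+\sqrt{dHN})$. Irregular steps cost $\tilde O(dT)$, and there are $O(\log N)$ phases. □

### A.4 Proof of Theorem 3

It suffices to prove each of the three terms separately.

**Step 1: The transition term.** Theorem 5 of Jaksch et al. (2010) states the following. For $S,A\ge10$, $H\ge20\log_AS$ and $N\ge HSA$, every algorithm has expected regret at least $0.015\sqrt{HSAN}$ on some MDP of diameter $H$, even when rewards are observed. Such an MDP has bias span at most $H$. This gives the first term.

**Step 2: A family of instances.** The states are the residues modulo $S$. Two actions are *moves* and have reward zero. Move $i\in\{0,1\}$ takes $s$ to $2s+i$ with probability $q=\lceil\log_2S\rceil/D$, and otherwise stays in place. Any state can be reached with $\lceil\log_2S\rceil$ successful moves, so the diameter is at most $D$.

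The other $A'=A-2$ actions are *arms*. Draw independent uniform states $u_1,u_2,\dots$. Set $s_1=u_1$, and set $s_{t+1}=u_{t+1}$ after an arm.

Independently for each $s$, let $I_s=0$ with probability $1/2$, and otherwise let $I_s$ be a uniformly random arm. Arm rewards are

$$r(s,a)=\tfrac9{16}+\Delta\mathbf 1\{I_s=a\}+v\,\mathsf g_{s,a}.$$

Here $\Delta\le1/8$, the $\mathsf g_{s,a}$ are independent standard Gaussians, and $v$ is either $0$ or $\Delta/\sqrt{32\ln(200SA)}$. The event $E=\{\max|v\mathsf g_{s,a}|\le\Delta/4\}$ has probability at least $0.99$.

On $E$, arm rewards lie in $[1/2,3/4]$. The optimality equation is then solved by $h^*(s)=\max_ar(s,a)$, with $g^*$ the average of $h^*$ over states. The span is at most $1/4$.

Given $r$, we have $g^*=\mathbb E\,h^*(u_t)$, and $s_t=u_t$ unless the previous action was a move. So on $E$ the expected regret is at least the expectation of

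$$\Psi=\sum_{t:\,a_t\text{ is an arm}}\big(h^*(s_t)-r(z_t)\big)+\tfrac14\,\#\{\text{moves}\}.$$

**Step 3: Reduction to information.** Fix $n$ with $S\le n\le N$. Let $\mathbb P_{s,a}$ be the joint law, given $I_s=a$, of the first $n$ steps, their labels, the states $u_t$, and $(I_{s'})_{s'\ne s}$. Let $\mathrm{KL}_{s,a}=\mathrm{KL}(\mathbb P_{s,0}\|\mathbb P_{s,a})$, and let $\overline{\mathrm{KL}}$ be its average over states and arms.

The count $M_{s,a}=\#\{t\le n:u_t=s,\ a_t=a\}$ has second moment at most $2(n/S)^2$ under each law. Cauchy–Schwarz and the bound $\|\sqrt{\mathbb P}-\sqrt{\mathbb Q}\|_2^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$ give

$$\mathbb E_{s,a}M_{s,a}\le\mathbb E_{s,0}M_{s,a}+\frac nS\sqrt{8\,\mathrm{KL}_{s,a}}.$$

Call a step $t\le n$ *bad* if $I_{u_t}\ne0$ and $a_t\ne I_{u_t}$. If $\overline{\mathrm{KL}}\le1/128$, the expected number of bad steps is at least $\frac n2(1-\frac1{A'}-\frac14)\ge5n/16$.

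On $E$, a bad step is a move, follows a move, or plays an arm with gap at least $\Delta/2$. Thus $\Psi$ is at least $\Delta/2$ times the number of bad steps. Discarding the complement of $E$ loses at most $n/100$ bad steps in expectation, so

$$\overline{\mathrm{KL}}\le1/128\quad\Longrightarrow\quad\mathbb E[\mathrm{Reg}(N)\mid E]\ge\Delta n/8.\tag{24}$$

Below we use that $\mathbb E_{s,0}\le2\,\mathbb E$ on nonnegative variables.

**Step 4: The noise term.** Take $v=0$, $n=N$, label noise $\mathcal N(0,\sigma^2)$, and

$$\Delta=\min\Big\{\frac18,\ \frac1{qk},\ \frac\sigma{50}\sqrt{\frac{SAk}{NT}}\Big\}.$$

If the expected number of moves exceeds $N\Delta$, the expected regret is at least $N\Delta/4$. Assume that it does not. The chain rule gives

$$\overline{\mathrm{KL}}\le\frac{\Delta^2}{\sigma^2SA'}\,\mathbb E\sum_m\sum_s\Big(\sum_{\text{arms }a}x_m(s,a)\Big)^2.$$

An arm pull at $s$ occurs at the first step of the block, at a time with $u_t=s$, or as the first pull after a successful move within the block. The counts of times with $u_t=s$ are binomial, and their second moments sum over $s$ to at most $T+T^2/S\le2T^2/k$.

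Let $j_m\le T$ be the number of successful moves in block $m$. That block contributes at most $3(1+2T^2/k+T\,\mathbb Ej_m)$ to the expectation. Since $\sum_m\mathbb Ej_m\le qN\Delta\le N/k$, the total is at most $12NT/k$. Therefore

$$\overline{\mathrm{KL}}\le\frac{15\Delta^2NT}{\sigma^2SAk}\le\frac1{128},$$

and (24) gives the second term.

**Step 5: The aggregation term.** Take $\Delta=1/8$, $v=\Delta/\sqrt{32\ln(200SA)}$, and noiseless labels. Apply Gram–Schmidt to the arm coordinates of $x_1,x_2,\dots$. This produces orthogonal vectors $o_m$, each of norm $0$ or $1$.

The new information in $y_m$ is $\langle o_m,r\rangle$. Given the past and all the $I_s$, and when $o_m\ne0$, this variable is Gaussian with variance $v^2$. Changing $I_s$ from $0$ to $a$ shifts its mean by $\Delta\,o_m(s,a)$. Hence

$$\mathrm{KL}_{s,a}=\frac{\Delta^2}{2v^2}\,\mathbb E_{s,0}\sum_{m\le n/T}o_m(s,a)^2,\qquad\overline{\mathrm{KL}}\le\frac{40\ln(200SA)\,n}{SAT}.$$

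Choose $n=\min\{N,\lfloor SAT/(5120\ln(200SA))\rfloor\}$. If $n\ge S$, then (24) gives regret at least $n/64$, which is the third term. If $n<S$, the third term is $O(S)$ and is covered by Step 1.

In Steps 4 and 5 the bound holds on average over valid instances and initial states, so it holds for at least one of them. □
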